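\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,graphicx}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}

\DeclareRobustCommand{\new}{\text{\reflectbox{$\mathsf{N}$}}}
\DeclareRobustCommand{\DN}{\ensuremath{\lambda^{\Pi\new}}}
\newcommand{\Aa}{\mathsf{a}}
\newcommand{\Ab}{\mathsf{b}}
\newcommand{\type}{\mathrm{type}}
\newcommand{\kind}{\mathrm{kind}}
\newcommand{\can}{\mathrm{can}}
\newcommand{\JJ}{\mathcal{J}}
\newcommand{\ab}[1]{\langle #1\rangle}
\newcommand{\be}{=_{\beta\eta}}
\newcommand{\whr}{\to_{\mathrm{wh}}}
\newcommand{\rn}[1]{\textsf{#1}}
\newcommand{\ir}[3][]{\dfrac{#2}{#3}\,\text{\scriptsize\textsf{#1}}}

\title{Dependent nominal type theory without logical relations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
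\maketitle

\begin{abstract}
\noindent
Cheney's type theory \DN{} extends LF with names and dependent name-abstraction types. Its decidability was established using a Kripke logical relation that keeps track of freshness. We give an elementary, self-contained proof. Over a valid signature and context, two expressions of the same type or kind are definitionally equal exactly when their erasures to the simply typed $\lambda$-calculus are $\beta\eta$-convertible. One short substitution lemma about that calculus replaces the logical relation, and no normalization or confluence theorem is assumed. We obtain soundness and completeness of Cheney's equivalence algorithm on well-formed expressions, decidability of typing and equality, and conservativity over LF. We also prove that canonical forms exist and are unique, type labels included. The published rules for computing them need a small correction, which we supply.
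\end{abstract}

\section{Introduction}

In nominal abstract syntax~\cite{GP}, the names of an object language are data that can be bound and also told apart. Cheney's calculus \DN~\cite{Cheney} adds this facility to the logical framework LF~\cite{HHP}. It has a type $\new\Aa{:}\alpha.B$, whose elements are built by name-abstraction $\ab{\Aa{:}\alpha}M$ and used by concretion $M@\Aa$. A concretion is well formed only if $\Aa$ is fresh for $M$. This is enforced by typing $M$ in a \emph{restricted} context, from which $\Aa$ and all later variables have been removed.

The main result of~\cite{Cheney} is that a type-directed algorithm is sound and complete for definitional equality, so that the judgments of \DN{} are decidable. The proof extends Harper and Pfenning's Kripke logical relation for LF~\cite{HP}. Restriction enters the definition of the relation, both for terms and for substitutions, and has to be carried through the lemmas about it.

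We show that freshness can be left out of this part of the argument. Erase the type labels, and read names as variables, name-abstraction as $\lambda$, and concretion as application. The result is a simply typed $\lambda$-term. For such terms, $\beta\eta$-conversion is characterized by two syntax-directed rules, and the only substantial step in proving this is a brief induction on types. A derivation by these two rules can then be lifted back to \DN. The freshness conditions needed for the lifting are already present in the typing derivations of the expressions being compared.

\paragraph{Example}
Let $x$ have type $\new\Aa{:}\alpha.\new\Ab{:}\alpha.A$. Exchanging its two bound names twice gives the following term of the same type (we suppress the labels $\alpha$):
\[
\ab{\Aa}\ab{\Ab}\,\bigl(\ab{\Ab'}\ab{\Aa'}\,x@\Aa'@\Ab'\bigr)@\Ab@\Aa .
\]
Its erasure $\lambda\Aa.\lambda\Ab.(\lambda\Ab'.\lambda\Aa'.x\,\Aa'\,\Ab')\,\Ab\,\Aa$ is $\beta\eta$-convertible to $x$, so by our criterion the term is definitionally equal to $x$. On the other hand, $x@\Aa@\Aa$ is ill formed although its erasure is simply typed. Freshness thus determines which terms are well formed, but has no further influence on which of them are equal.

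\paragraph{Contributions}
For valid signatures and contexts, we prove the following directly from the rules.
\begin{enumerate}
\item For two objects of the same type, two families of the same kind, or two well-formed kinds, definitional equality, algorithmic equivalence and convertibility of erasures coincide (Theorem~\ref{thm:main}).
\item The judgments of \DN{} are decidable, and \DN{} is conservative over LF (Theorem~\ref{thm:dec}, Corollary~\ref{cor:cons}).
\item Every well-formed expression has a unique canonical form (Theorem~\ref{thm:can}).
\end{enumerate}
One further assertion of~\cite{Cheney}, that a particular set of rules computes canonical forms, fails for the rules as printed. We give a counterexample and prove the assertion for corrected rules (Corollary~\ref{cor:can}).

\paragraph{Outline}
Section~\ref{sec:related} identifies the sources of our techniques. Section~\ref{sec:theory} recalls \DN{} and proves its structural properties. Section~\ref{sec:meta} contains the main argument. Section~\ref{sec:comparison} compares it with the original one, and Section~\ref{sec:concl} concludes.

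\section{Related work}\label{sec:related}

The calculus, the algorithm and the theorems reproved here are Cheney's~\cite{Cheney}; we know of no other proof for this calculus. Later dependent nominal systems~\cite{PMD,FPST,VND} have different rules. The order of our structural lemmas follows Harper and Pfenning~\cite{HP}, whose development was mechanized and repaired by Urban, Cheney and Berghofer~\cite{UCB}.

The closest precedent for our central lemma is due to Abel~\cite{Abel}. He proves completeness of an algorithm for higher-order subtyping modulo $\beta\eta$ by a direct argument in the style of cut elimination, and he has pointed out that the technique applies to simple types and LF~\cite{AbelTalk}. The same induction, first on the type of the substituted variable and then on a derivation or term, underlies Joachimski and Matthes' normalization proofs~\cite{JM} and hereditary substitution~\cite{WCPW}. Lemma~\ref{lem:key} is an instance of this method. Our contribution is to reduce the equality problem of \DN, at all three levels, to that one instance.

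Erasing LF to simple types, with constants standing for $\Pi$, goes back to Harper, Honsell and Plotkin~\cite{HHP}. Cheney translated name-abstractions to functions to prove strong normalization of a simply typed nominal calculus~\cite{SNTT}. The irrelevance of type labels to equality is familiar from Geuvers~\cite{Geuvers} and from the quasi-canonical forms of~\cite{HP}.

There are other syntactic justifications of conversion algorithms. Goguen~\cite{GoguenAlg} treats LF, relying on its previously established metatheory. Liu and Weirich~\cite{LW} combine confluence with a semantic normalization proof. Felicissimo, Lennon-Bertrand and Leray~\cite{FLL} start from the existence of normal forms and the injectivity and disjointness of type formers. These methods reach theories that ours does not, but each needs a separate normalization result.

Dowek, Huet and Werner~\cite{DHW} study the difficulty of defining $\eta$-long forms when labels contain terms. We expand first and reduce afterwards, an order also used by Goguen~\cite{GoguenEta}. For the reduction we use Turing's argument~\cite{Gandy}.

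\section{The type theory}\label{sec:theory}

We use $x,y$ for variables, $\Aa,\Ab$ for names, $c$ for object constants, $p$ for family constants and $\alpha$ for name types. Kinds, families, objects, signatures and contexts are given by
\begin{align*}
K &::= \type \mid \Pi x{:}A.K\\
A,B,C &::= p \mid \alpha \mid A\,M \mid \Pi x{:}A.B \mid \new\Aa{:}\alpha.B\\
M,N &::= c \mid x \mid \Aa \mid \lambda x{:}A.M \mid M\,N \mid \ab{\Aa{:}\alpha}M \mid M@\Aa\\
\Sigma &::= \cdot \mid \Sigma,c{:}A \mid \Sigma,p{:}K \mid \Sigma,\alpha{:}\mathrm{name}\\
\Gamma &::= \cdot \mid \Gamma,x{:}A \mid \Gamma\#\Aa{:}\alpha .
\end{align*}
Expressions are identified up to renaming of bound variables and names, and nothing is declared twice. To treat the three levels together, we let $E,F$ range over all expressions, $X,Y,Z$ over families, kinds and the symbol $\kind$, and $S$ over the \emph{sorts} $\type$ and $\kind$. We write $\JJ$ for an assertion $E:X$ or $E=F:X$, and call $X$ its \emph{classifier}.

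A \emph{head} $h$ is a variable, a name, a constant $c$, $p$ or $\alpha$, or the kind $\type$. We say that $h:X$ is \emph{declared} if it occurs in $\Sigma$ or $\Gamma$, or is $\alpha:\type$ for a name type of $\Sigma$, or is $\type:\kind$. A \emph{spine} is an expression $h\,e_1\cdots e_n$ in which each $e_i$ is an object argument or a concretion $@\Aa$. If $\Gamma=\Gamma_1\#\Aa{:}\alpha,\Gamma_2$, the \emph{restriction} $\Gamma\backslash\Aa$ consists of $\Gamma_1$ followed by the name declarations of $\Gamma_2$. This is the restriction judgment of~\cite{Cheney}, written as a function.

\begin{figure}[tp]
\small
\begin{gather*}
\ir[hd]{h:X\text{ declared}}{\Gamma\vdash h:X}\qquad
\ir[pi]{\Gamma,x{:}A\vdash X:S}{\Gamma\vdash\Pi x{:}A.X:S}\qquad
\ir[new]{\Gamma\#\Aa{:}\alpha\vdash B:\type}{\Gamma\vdash\new\Aa{:}\alpha.B:\type}\\[5pt]
\ir[lam]{\Gamma,x{:}A\vdash M:B}{\Gamma\vdash\lambda x{:}A.M:\Pi x{:}A.B}\qquad
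\ir[app]{\Gamma\vdash E:\Pi x{:}A.X\quad\Gamma\vdash M:A}{\Gamma\vdash E\,M:X[M/x]}\\[5pt]
\ir[abs]{\Gamma\#\Aa{:}\alpha\vdash M:B}{\Gamma\vdash\ab{\Aa{:}\alpha}M:\new\Aa{:}\alpha.B}\qquad
\ir[conc]{\Gamma\backslash\Aa\vdash M:\new\Aa{:}\alpha.B}{\Gamma\vdash M@\Aa:B}\qquad
\ir[conv]{\Gamma\vdash E:X\quad\Gamma\vdash X=Y:S}{\Gamma\vdash E:Y}\\[14pt]
\ir[eq-hd]{h:X\text{ declared}}{\Gamma\vdash h=h:X}\qquad
\ir[eq-pi]{\Gamma\vdash A=B:\type\quad\Gamma,x{:}A\vdash X=Y:S}{\Gamma\vdash\Pi x{:}A.X=\Pi x{:}B.Y:S}\\[5pt]
\ir[eq-new]{\Gamma\#\Aa{:}\alpha\vdash A=B:\type}{\Gamma\vdash\new\Aa{:}\alpha.A=\new\Aa{:}\alpha.B:\type}\qquad
\ir[eq-app]{\Gamma\vdash E=F:\Pi x{:}A.X\quad\Gamma\vdash M=N:A}{\Gamma\vdash E\,M=F\,N:X[M/x]}\\[5pt]
\ir[eq-lam]{\Gamma\vdash A'=A:\type\quad\Gamma\vdash A''=A:\type\quad\Gamma,x{:}A\vdash M=N:B}{\Gamma\vdash\lambda x{:}A'.M=\lambda x{:}A''.N:\Pi x{:}A.B}\\[5pt]
\ir[eq-abs]{\Gamma\#\Aa{:}\alpha\vdash M=N:B}{\Gamma\vdash\ab{\Aa{:}\alpha}M=\ab{\Aa{:}\alpha}N:\new\Aa{:}\alpha.B}\qquad
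\ir[eq-conc]{\Gamma\backslash\Aa\vdash M=N:\new\Aa{:}\alpha.B}{\Gamma\vdash M@\Aa=N@\Aa:B}\\[5pt]
\ir[beta]{\Gamma,x{:}A\vdash M=M':B\quad\Gamma\vdash N=N':A}{\Gamma\vdash(\lambda x{:}A.M)\,N=M'[N'/x]:B[N/x]}\qquad
\ir[nm-beta]{(\Gamma\backslash\Aa)\#\Aa{:}\alpha\vdash M=N:B}{\Gamma\vdash(\ab{\Aa{:}\alpha}M)@\Aa=N:B}\\[5pt]
\ir[ext]{\Gamma\vdash E:\Pi x{:}A.X\quad\Gamma\vdash F:\Pi x{:}A.X\quad\Gamma,x{:}A\vdash E\,x=F\,x:X}{\Gamma\vdash E=F:\Pi x{:}A.X}\\[5pt]
\ir[nm-ext]{\Gamma\#\Aa{:}\alpha\vdash M@\Aa=N@\Aa:B}{\Gamma\vdash M=N:\new\Aa{:}\alpha.B}\qquad
\ir[eq-conv]{\Gamma\vdash E=F:X\quad\Gamma\vdash X=Y:S}{\Gamma\vdash E=F:Y}\\[5pt]
\ir[sym]{\Gamma\vdash E=F:X}{\Gamma\vdash F=E:X}\qquad
\ir[trans]{\Gamma\vdash E=E':X\quad\Gamma\vdash E'=F:X}{\Gamma\vdash E=F:X}
\end{gather*}
\caption{Typing and definitional equality. A rule that extends $\Gamma$ by $x{:}A$ has the further premise $\Gamma\vdash A:\type$. A rule that mentions $\Gamma\backslash\Aa$ requires $\Aa{:}\alpha\in\Gamma$. Name types must be declared in $\Sigma$. In the extensionality rules, $x$ and $\Aa$ are not free in the expressions compared.}
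\label{fig:rules}
\end{figure}

Figure~\ref{fig:rules} gives the rules, including those that \DN{} inherits from~\cite{HP}. A signature or context is \emph{valid} if each type or kind in it is well formed over the preceding declarations. As in~\cite{HP,Cheney}, \emph{judgments presuppose a valid signature and context}. Reading a rule upwards preserves this condition.

Two points of presentation differ from~\cite{Cheney}. In the rules for concretion at $\Aa$, we rename the bound name to $\Aa$, which is possible because $\Aa$ is absent from $\Gamma\backslash\Aa$. Also, Cheney's extensionality rule for families omits the two typing premises of \rn{ext}. Lemma~\ref{lem:ext} shows that they are redundant, so the two presentations derive the same judgments.

The \emph{skeleton} $X^-$ forgets dependencies. The symbols $p$, $\alpha$, $\type$ and $\kind$ are their own skeletons, called \emph{base} skeletons $\delta$, and
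\[
(A\,M)^-=A^-,\qquad(\Pi x{:}A.X)^-=A^-\to X^-,\qquad(\new\Aa{:}\alpha.B)^-=\ab{\alpha}B^- .
\]
Substitution does not change skeletons. The following facts are immediate by induction on derivations.
\begin{itemize}
\item Derivability is preserved by permuting variables, permuting names, and extending $\Sigma$. The free variables and names of a derivable assertion are declared in its context.
\item \emph{Reflexivity}: if $\Gamma\vdash E:X$ then $\Gamma\vdash E=E:X$.
\item Definitionally equal families or kinds have the same skeleton.
\item \emph{Inversion}: a typing derivation for $E$ ends with the rule for the outermost constructor of $E$, followed by zero or more uses of \rn{conv}.
\end{itemize}

The \emph{redexes} are $(\lambda x{:}A.M)\,N$ and $(\ab{\Aa{:}\alpha}M)@\Ab$, with contracta $M[N/x]$ and $M[\Ab/\Aa]$. We write $\to_\beta$ for contraction anywhere in an expression, labels included. We write $\whr$ for contraction of the redex $R$ in an object $R\,e_1\cdots e_n$. By the last two facts, a well-formed expression never applies a $\Pi$-type, a $\new$-type or a name-abstraction, and never concretes a $\lambda$-abstraction. Hence \emph{a well-formed expression with no $\whr$ step is a spine, an abstraction, a $\Pi$ or a $\new$}. In particular, a well-formed type or kind has a base skeleton unless it is a $\Pi$ or a $\new$.

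Write $\Gamma\sqsubseteq\Gamma'$ if every declaration of $\Gamma$ occurs in $\Gamma'$, and every variable that precedes a name in $\Gamma$ also precedes it in $\Gamma'$. For instance, $(\Gamma\backslash\Aa)\#\Aa{:}\alpha\sqsubseteq\Gamma$ whenever $\Aa{:}\alpha\in\Gamma$.

\begin{lem}[Weakening]
If $\Gamma\vdash\JJ$ and $\Gamma\sqsubseteq\Gamma'$ with $\Gamma'$ valid, then $\Gamma'\vdash\JJ$.
\end{lem}
\begin{proof}
By induction on the derivation. The relation $\sqsubseteq$ is preserved by appending the same fresh declaration to both contexts, and by restricting both at a name of $\Gamma$.
\end{proof}

\begin{lem}[Substitution]\label{lem:subst}
Let $\Gamma\vdash N:A$ and let $\Gamma,x{:}A,\Gamma'$ be valid. Then $\Gamma,\Gamma'[N/x]$ is valid, and:
\begin{enumerate}
\item If $\Gamma,x{:}A,\Gamma'\vdash\JJ$ then $\Gamma,\Gamma'[N/x]\vdash\JJ[N/x]$.
\item If $\Gamma,x{:}A,\Gamma'\vdash E:X$ and $\Gamma\vdash N=N':A$, then $\Gamma,\Gamma'[N/x]\vdash E[N/x]=E[N'/x]:X[N/x]$.
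\end{enumerate}
\end{lem}
\begin{proof}
We may assume that the new context is valid, since this then follows from (1) by induction on $\Gamma'$. We prove (1) and then (2) by induction on the derivation. For the head $x$, use weakening. Every other rule that does not restrict the context commutes with substitution. In (2) we replace each typing rule by the corresponding \rn{eq} rule, whose remaining premises come from (1), reflexivity and symmetry.

Consider a rule that restricts at $\Aa$. If $\Aa$ is declared in $\Gamma'$, then it is not free in $N$ or $N'$, and the context of the premise still begins with $\Gamma,x{:}A$. So the induction hypothesis applies. If $\Aa$ is declared in $\Gamma$, restriction deletes $x$ and all variables of $\Gamma'$. Then $x$ does not occur in the assertion, and the unchanged premise yields the conclusion in the new context. For (2), add reflexivity.
\end{proof}

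\emph{Context conversion} follows: if $\Gamma,x{:}A\vdash\JJ$, $\Gamma\vdash A':\type$ and $\Gamma\vdash A'=A:\type$, then $\Gamma,x{:}A'\vdash\JJ$. Indeed, we can weaken to $\Gamma,y{:}A',x{:}A$, substitute $y$ for $x$, and rename.

\begin{lem}[Validity]
If $\Gamma\vdash E:X$ or $\Gamma\vdash E=F:X$, then $X$ is $\kind$ or $\Gamma\vdash X:S$ for a sort $S$. In the second case, also $\Gamma\vdash E:X$ and $\Gamma\vdash F:X$.
\end{lem}
\begin{proof}
By induction on the derivation. First consider $X$. For heads, use weakening. For \rn{app} and \rn{eq-app}, invert the formation of the $\Pi$ and substitute; for \rn{beta}, just substitute. For \rn{conc} and \rn{eq-conc}, invert the formation of the $\new$ and weaken from $(\Gamma\backslash\Aa)\#\Aa{:}\alpha$ to $\Gamma$; for \rn{nm-beta}, just weaken. The other cases need at most the induction hypothesis and \rn{hd}, \rn{pi} or \rn{new}.

The two sides of an equation are typed by applying typing rules to the induction hypotheses, with these additions.
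\begin{itemize}
\item In \rn{eq-app} and \rn{beta}, the right side is typed by \rn{app} or Lemma~\ref{lem:subst}(1). Its classifier contains the right-hand argument, and Lemma~\ref{lem:subst}(2) converts it to the required one.
\item In \rn{eq-pi} and \rn{eq-lam}, context conversion types each body under its own label. In \rn{eq-lam}, we then convert the resulting types using \rn{eq-pi}.
\item In \rn{nm-beta}, the right side is typed by weakening.
\item In \rn{nm-ext}, inverting $\Gamma\#\Aa{:}\alpha\vdash M@\Aa:B$ gives $\Gamma\vdash M:\new\Aa{:}\alpha.B'$, where $B'$ is $B$ or is equal to it in $\Gamma\#\Aa{:}\alpha$. Apply \rn{eq-new} and \rn{conv}, and do the same for $N$.\qedhere
\end{itemize}
\end{proof}

\begin{lem}[Injectivity and uniqueness]\label{lem:inj}\hfill
\begin{enumerate}
\item If one side of a derivable equation in $\Gamma$ is a $\Pi$, the equation has the form $\Pi x{:}A.X=\Pi x{:}B.Y$, where $\Gamma\vdash A=B:\type$ and $\Gamma,x{:}A\vdash X=Y:S$.
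\item If one side is a $\new$, it has the form $\new\Aa{:}\alpha.A=\new\Aa{:}\alpha.B$, where $\Gamma\#\Aa{:}\alpha\vdash A=B:\type$.
\item If $\Gamma\vdash E:X$ and $\Gamma\vdash E:Y$, then $\Gamma\vdash X=Y:S$ or both are $\kind$.
\end{enumerate}
\end{lem}
\begin{proof}
Parts (1) and (2) are by induction on the derivation. The last rule is not \rn{ext}, because every classifier of a $\Pi$ or $\new$ has a base skeleton. For \rn{eq-pi} and \rn{eq-new}, the premises are the claim. For \rn{eq-conv}, \rn{sym} and \rn{trans}, use the induction hypothesis, validity and context conversion. No other rule applies.

Part (3) is by induction on $E$, using inversion. Heads, $\Pi$ and $\new$ are immediate. Abstractions use \rn{eq-pi} or \rn{eq-new}. Applications use (1) and substitution, and concretions use (2) and weakening.
\end{proof}

\begin{lem}[Subject reduction]\label{lem:sr}
If $\Gamma\vdash E:X$ and $E\to_\beta E'$, then $\Gamma\vdash E=E':X$.
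\end{lem}
\begin{proof}
By induction on the typing derivation. Conversion, and reduction in a proper subexpression, are handled by the corresponding \rn{eq} rule and reflexivity.

Suppose \rn{app} types a redex from $\Gamma\vdash\lambda x{:}A.M:\Pi x{:}A'.B'$ and $\Gamma\vdash N:A'$. Inversion and injectivity give $\Gamma\vdash A=A':\type$ and $\Gamma,x{:}A\vdash M:B'$. So $\Gamma\vdash N:A$, and \rn{beta} applies.

Suppose \rn{conc} types a redex at the name $\Aa$. The abstraction is typed in $\Gamma\backslash\Aa$, so we may take its bound name to be $\Aa$. From $\Gamma\backslash\Aa\vdash\ab{\Aa{:}\alpha}M:\new\Aa{:}\alpha.B$, inversion and injectivity give $(\Gamma\backslash\Aa)\#\Aa{:}\alpha\vdash M:B$, and \rn{nm-beta} applies.
\end{proof}

From now on, we use validity and the conversion rules without comment.

\section{Equivalence by erasure}\label{sec:meta}

Figure~\ref{fig:alg} shows Cheney's algorithm, with its three levels merged. Here $\sigma,\tau$ are skeletons, and $\Delta$ is a context of skeletons, such as the context $\Gamma^-$ obtained from $\Gamma$. The rules at base skeletons apply to name types too, as the completeness proof in~\cite{Cheney} also requires.

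\begin{figure}[tb]
\small
\begin{gather*}
\ir{M\whr M'\quad\Delta\vdash M'\Leftrightarrow N:\delta}{\Delta\vdash M\Leftrightarrow N:\delta}\qquad
\ir{N\whr N'\quad\Delta\vdash M\Leftrightarrow N':\delta}{\Delta\vdash M\Leftrightarrow N:\delta}\qquad
\ir{\Delta\vdash E\leftrightarrow F:\delta}{\Delta\vdash E\Leftrightarrow F:\delta}\\[5pt]
\ir{\Delta,x{:}\sigma\vdash E\,x\Leftrightarrow F\,x:\tau}{\Delta\vdash E\Leftrightarrow F:\sigma\to\tau}\qquad
\ir{\Delta\#\Aa{:}\alpha\vdash M@\Aa\Leftrightarrow N@\Aa:\tau}{\Delta\vdash M\Leftrightarrow N:\ab{\alpha}\tau}\qquad
\ir{h\text{ declared with skeleton }\tau}{\Delta\vdash h\leftrightarrow h:\tau}\\[5pt]
\ir{\Delta\vdash A\Leftrightarrow B:\type\quad\Delta,x{:}A^-\vdash X\Leftrightarrow Y:S}{\Delta\vdash\Pi x{:}A.X\Leftrightarrow\Pi x{:}B.Y:S}\qquad
\ir{\Delta\#\Aa{:}\alpha\vdash A\Leftrightarrow B:\type}{\Delta\vdash\new\Aa{:}\alpha.A\Leftrightarrow\new\Aa{:}\alpha.B:\type}\\[5pt]
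\ir{\Delta\vdash E\leftrightarrow F:\sigma\to\tau\quad\Delta\vdash M\Leftrightarrow N:\sigma}{\Delta\vdash E\,M\leftrightarrow F\,N:\tau}\qquad
\ir{\Aa{:}\alpha\in\Delta\quad\Delta\backslash\Aa\vdash M\leftrightarrow N:\ab{\alpha}\tau}{\Delta\vdash M@\Aa\leftrightarrow N@\Aa:\tau}
\end{gather*}
\caption{Algorithmic ($\Leftrightarrow$) and structural ($\leftrightarrow$) equivalence. Variables and names added to $\Delta$ are fresh.}
\label{fig:alg}
\end{figure}

We first treat conversion in the simply typed $\lambda$-calculus, and then transfer the result to \DN.

\subsection{Simply typed conversion}\label{sec:simple}

In this subsection, types are built from base types by $\to$. Each variable carries its type, and $s,t,u,v$ are well-typed pure $\lambda$-terms. Write $s\leadsto t$ if $s$ reduces to $t$ by zero or more weak head steps $(\lambda x.s_0)\,u\,\vec v\to s_0[u/x]\,\vec v$. These steps are deterministic, and they are preserved by substitution and by application to a further argument. Define $s\approx t$, for terms of the same type, by two rules, in which $h$ is a variable and $n\ge0$:
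\begin{gather*}
\ir[(E)]{s\,x\approx t\,x\qquad x\text{ not free in }s,t}{s\approx t}\\[5pt]
\ir[(H)]{s,t\text{ of base type}\qquad s\leadsto h\,s_1\cdots s_n\qquad t\leadsto h\,t_1\cdots t_n\qquad s_i\approx t_i\text{ for all }i}{s\approx t}
\end{gather*}
The type determines the last rule of a derivation. Swapping two variables of the same type preserves derivations and their heights, so in (E) we may use any fresh variable.

\begin{lem}\label{lem:basic}\hfill
\begin{enumerate}
\item The relation $\approx$ is symmetric and transitive.
\item If $s\leadsto s'$, $t\leadsto t'$ and $s'\approx t'$, then $s\approx t$.
\item $h\approx h$ for every variable $h$.
\item If $h\,s_1\cdots s_n\approx h'\,t_1\cdots t_m$, then $h=h'$, $n=m$ and $s_i\approx t_i$ for all $i$.
\end{enumerate}
\end{lem}
\begin{proof}
(1) Use induction on the (first) derivation. For transitivity, choose the same variable in both uses of (E); in (H), the middle term has only one reduct headed by a variable. (2) Use induction on the type. (3) Take fresh $\vec x$ such that $h\,\vec x$ has base type. By induction on the type, $x_i\approx x_i$. Apply (H), and then (E) repeatedly. (4) Invert (E) down to base type, and then invert (H).
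\end{proof}

The next lemma takes the place of the logical relation.

\begin{lem}[Closure under substitution]\label{lem:key}
Let $u\approx v$ at type $\sigma$.
\begin{enumerate}
\item If $s\approx t$ and $x$ has type $\sigma$, then $s[u/x]\approx t[v/x]$.
\item If $s\approx t$ at type $\sigma\to\tau$, then $s\,u\approx t\,v$.
\end{enumerate}
\end{lem}
\begin{proof}
By induction on $\sigma$. Part (2) follows from (1), applied to the premise $s\,x\approx t\,x$ of (E). For (1), use an inner induction on the height of the derivation of $s\approx t$. In case (E), choose the new variable fresh for $x,u,v$ and apply the inner hypothesis.

In case (H), put $s_i'=s_i[u/x]$ and $t_i'=t_i[v/x]$. The inner hypothesis gives $s_i'\approx t_i'$, and
\[
s[u/x]\leadsto h[u/x]\,s_1'\cdots s_n',\qquad t[v/x]\leadsto h[v/x]\,t_1'\cdots t_n' .
\]
If $h\ne x$, apply (H). If $h=x$, the type of each $s_i'$ is a proper part of $\sigma$. Starting from $u\approx v$, we apply the outer hypothesis (2) $n$ times to get $u\,s_1'\cdots s_n'\approx v\,t_1'\cdots t_n'$. Lemma~\ref{lem:basic}(2) finishes the proof.
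\end{proof}

\begin{prop}\label{prop:simple}
For terms of the same type, $s\approx t$ if and only if $s\be t$. This relation is decidable.
\end{prop}
\begin{proof}
Both rules are valid for $\be$, which gives one direction. For the other, $\approx$ is compatible with application by Lemma~\ref{lem:key}(2). It is compatible with abstraction by Lemma~\ref{lem:basic}(2) and (E), since $(\lambda x.s)\,x\leadsto s$. With Lemma~\ref{lem:basic}(3), it is therefore reflexive, and so it is a congruence. It contains $\beta$ by reflexivity and Lemma~\ref{lem:basic}(2). It contains $\eta$ by the same facts and (E), since $(\lambda x.s\,x)\,x\leadsto s\,x$.

To decide $s\approx t$, apply the rules backwards. By reflexivity, weak head reduction terminates on every term of base type. The left-hand terms encountered are those in the derivation of $s\approx s$, whose height therefore bounds the depth of the recursion.
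\end{proof}

\subsection{Soundness and completeness}

We regard a skeleton as a simple type by reading $\ab{\alpha}\tau$ as $\alpha\to\tau$. A head declared or bound with classifier $X$ is regarded as a simply typed variable of type $X^-$. Take further variables $\pi_{\sigma,S}$ of type $\type\to(\sigma\to S)\to S$ and $\nu_\alpha$ of type $(\alpha\to\type)\to\type$. The \emph{erasure} of an expression is defined by $|h|=h$ and
\begin{align*}
|E\,M|&=|E|\,|M| & |\lambda x{:}A.M|&=\lambda x.|M| & |\Pi x{:}A.X|&=\pi_{A^-,S}\,|A|\,(\lambda x.|X|)\\
|M@\Aa|&=|M|\,\Aa & |\ab{\Aa{:}\alpha}M|&=\lambda\Aa.|M| & |\new\Aa{:}\alpha.B|&=\nu_\alpha\,(\lambda\Aa.|B|),
\end{align*}
where $S$ is $\type$ if $X$ is a family and $\kind$ if $X$ is a kind. For spines, we put $|@\Aa|=\Aa$. Erasure commutes with substitution, and so takes a $\whr$ step to one weak head step.

\begin{lem}[Erasure]\label{lem:erase}\hfill
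\begin{enumerate}
\item If $\Gamma\vdash E:X$, then $|E|$ has type $X^-$.
\item If $\Gamma\vdash E=F:X$, then $|E|\be|F|$.
\item If $\Delta\vdash E\Leftrightarrow F:\tau$ and $|E|,|F|$ have type $\tau$, then $|E|\be|F|$.
\item If $\Delta\vdash E\leftrightarrow F:\tau$ and $|E|,|F|$ are well typed, then they have type $\tau$. Moreover, $E$ and $F$ are spines $h\,e_1\cdots e_n$ and $h\,f_1\cdots f_n$ with $|e_i|\be|f_i|$ for all $i$.
\end{enumerate}
\end{lem}
\begin{proof}
By induction on derivations, simultaneously for (3) and (4). Each typing rule erases to a derived rule of simple typing, because substitution and conversion preserve skeletons. The two $\beta$-rules and the $\whr$ steps erase to $\beta$-steps combined with congruence. The extensionality rules of both figures erase to the inference from $s\,x\be t\,x$ to $s\be t$ for fresh $x$. The remaining rules only require $\be$ to be a congruence. Where a rule compares two binders with different labels, the labels have the same skeleton, so the bound variables have the same type and the symbols $\pi$ agree. For $\Leftrightarrow$, this uses the fact that families related by Figure~\ref{fig:alg} have the same skeleton, which is immediate by induction on those rules.
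\end{proof}

For the converse, a single induction produces both the definitional and the algorithmic derivation.

\begin{lem}[Lifting]\label{lem:lift}
Let $\Gamma\vdash E:X$.
\begin{enumerate}
\item If $\Gamma\vdash F:X$ and $|E|\approx|F|$, then $\Gamma\vdash E=F:X$ and $\Gamma^-\vdash E\Leftrightarrow F:X^-$.
\item Suppose that $E=h\,e_1\cdots e_n$, that $F=h\,f_1\cdots f_n$ is well formed in $\Gamma$, and that $|e_i|\approx|f_i|$ for all $i$. Then $\Gamma\vdash E=F:X$ and $\Gamma^-\vdash E\leftrightarrow F:X^-$. Moreover, $e_i$ and $f_i$ are either the same concretion or objects that are definitionally equal in some context.
\end{enumerate}
\end{lem}
\begin{proof}
We use induction on a bound $k$ for the heights of the given $\approx$-derivations. For each $k$, we prove (1) first and then (2).

(1) Suppose the last rule is (E). Then $X$ is $\Pi x{:}A.Y$ or $\new\Aa{:}\alpha.B$. Apply the induction hypothesis to $E\,x$ and $F\,x$ in $\Gamma,x{:}A$, or to $E@\Aa$ and $F@\Aa$ in $\Gamma\#\Aa{:}\alpha$. The latter are well formed because $(\Gamma\#\Aa{:}\alpha)\backslash\Aa=\Gamma$. Conclude by the extensionality rules of the two figures.

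Suppose the last rule is (H), with reducts $h\,\vec s$ and $h\,\vec t$. Since erasure preserves weak head steps, $E$ and $F$ reduce by $\whr$ to expressions with no further step. By subject reduction and the first two rules of Figure~\ref{fig:alg}, we may replace $E$ and $F$ by these. They are not abstractions, since $X^-$ is a base skeleton. Hence $|E|=h\,\vec s$ and $|F|=h\,\vec t$.
\begin{itemize}
\item If $h$ is $\pi_{\sigma,S}$, then $E=\Pi x{:}A.Y$, $F=\Pi x{:}B.Z$ and $X=S$. The premises are $|A|\approx|B|$ and $\lambda x.|Y|\approx\lambda x.|Z|$. The second is derived by (H) followed by (E), and the premises of that use of (H) also give $|Y|\approx|Z|$. The induction hypothesis applies to $A,B$. By context conversion, it then applies to $Y,Z$ in $\Gamma,x{:}A$. Conclude by the rules for $\Pi$.
\item If $h$ is $\nu_\alpha$, both expressions are $\new$-types over $\alpha$. Treat their bodies in the same way, in $\Gamma\#\Aa{:}\alpha$.
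\item Otherwise both are spines with head $h$, and (2) applies with a smaller bound.
\end{itemize}

(2) Use induction on $n$. The case $n=0$ is immediate. For $n>0$, write $E=E_0\,e_n$ and $F=F_0\,f_n$. The classifiers of $E_0$ and $F_0$ have the same skeleton, namely that declared for $h$ with $n-1$ leading constructors removed. Its outermost constructor is $\to$ or $\ab{\alpha}$, so $e_n$ and $f_n$ are both arguments or both concretions.
\begin{itemize}
\item Suppose they are arguments $M$ and $N$. In $\Gamma$, inversion gives $E_0:\Pi x{:}A.Y$ and $M:A$, with $Y[M/x]$ equal to $X$. It also gives $F_0:\Pi x{:}A'.Y'$ and $N:A'$. The inner hypothesis relates $E_0$ and $F_0$ at $\Pi x{:}A.Y$. So $F_0$ has both classifiers, and Lemma~\ref{lem:inj} gives $\Gamma\vdash A=A':\type$. Now (1) applies to $M$ and $N$ at $A$. Conclude by the rules for application.
\item Suppose they are concretions $@\Aa$ and $@\Ab$. Then $\Aa\approx\Ab$, so $\Aa=\Ab$. By inversion, $E_0$ and $F_0$ are therefore well formed in the \emph{same} context $\Gamma\backslash\Aa$. Apply the inner hypothesis there, and conclude by the rules for concretion, using $(\Gamma\backslash\Aa)^-=\Gamma^-\backslash\Aa$.\qedhere
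\end{itemize}
\end{proof}

\begin{thm}[Soundness and completeness]\label{thm:main}
Let $\Sigma$ and $\Gamma$ be valid.
\begin{enumerate}
\item If $\Gamma\vdash E:X$ and $\Gamma\vdash F:X$, then
\[
\Gamma\vdash E=F:X\quad\text{iff}\quad|E|\be|F|\quad\text{iff}\quad\Gamma^-\vdash E\Leftrightarrow F:X^- .
\]
In particular, by validity, the algorithm accepts every derivable equation.
\item If $\Gamma\vdash M:A$, $\Gamma\vdash N:B$ and $\Gamma^-\vdash M\leftrightarrow N:\tau$, then $\Gamma\vdash M=N:A$, $\Gamma\vdash A=B:\type$ and $A^-=\tau=B^-$.
\end{enumerate}
\end{thm}
\begin{proof}
(1) Each outer statement implies the middle one by Lemma~\ref{lem:erase}. The middle one implies both by Proposition~\ref{prop:simple} and Lemma~\ref{lem:lift}(1).

(2) Lemma~\ref{lem:erase}(4), Proposition~\ref{prop:simple} and Lemma~\ref{lem:lift}(2) give $\Gamma\vdash M=N:A$ and $\Gamma^-\vdash M\leftrightarrow N:A^-$. Then $A$ and $B$ are equal by Lemma~\ref{lem:inj}(3). Finally $\tau=A^-$, since the head and length of a spine determine the skeleton in a structural judgment.
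\end{proof}

\subsection{Decidability and conservativity}

\begin{thm}[Decidability]\label{thm:dec}
Validity of signatures and contexts is decidable. So are the typing and equality judgments over them, for objects, families and kinds.
\end{thm}
\begin{proof}
Given valid $\Sigma$ and $\Gamma$, we infer a classifier for $E$ by recursion on $E$, following the typing rules other than \rn{conv}. A label is checked before it is added to the context. Where a rule requires the classifier of a subexpression to be a sort, a $\Pi$ or a $\new$ over $\alpha$, we require the inferred classifier to have that form literally. In \rn{app}, we compare the domain $A$ with the inferred type $A'$ of the argument by testing $|A|\be|A'|$. Both types are well formed, so this test decides $\Gamma\vdash A=A':\type$, by Proposition~\ref{prop:simple} and Theorem~\ref{thm:main}.

The procedure terminates, and anything it returns is a classifier of $E$. It succeeds on every well-formed $E$, by induction and inversion. Indeed, by Lemma~\ref{lem:inj}, the classifiers inferred for the subexpressions are equal to those in a given derivation, so they have the required forms and pass the test.

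We can now check a signature or context one declaration at a time. To decide $\Gamma\vdash E:X$, infer a classifier $Y$ for $E$. Accept if $X$ and $Y$ are both $\kind$, or if inference assigns them the same sort and $|X|\be|Y|$. To decide $\Gamma\vdash E=F:X$, check both typings and test $|E|\be|F|$.
\end{proof}

The auxiliary judgments of~\cite[Section~3]{Cheney} are decidable as well. Restriction is computable, and well-formedness of a simultaneous substitution unfolds into finitely many restrictions and typings. Next we justify the typing premises that we placed on extensionality for families.

\begin{lem}[Redundant premises]\label{lem:ext}
If $\Gamma,x{:}B\vdash A_1\,x=A_2\,x:K$ and $x$ is not free in $A_1,A_2$, then $\Gamma\vdash A_i:\Pi x{:}B.K$ for $i=1,2$.
\end{lem}
\begin{proof}
Inference succeeds on $A_i\,x$ in $\Gamma,x{:}B$. Its recursive call on $A_i$ never consults the declaration of $x$, so it returns the same kind $\Pi x{:}B_i.K_i$ in $\Gamma$. In $\Gamma,x{:}B$, the type $B_i$ is equal to $B$, and $K_i$ is equal to $K$. Thus $\Pi x{:}B_i.K_i$ and $\Pi x{:}B.K$ have convertible erasures. Both are well formed in $\Gamma$, so they are equal there by Theorem~\ref{thm:main}.
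\end{proof}

\begin{cor}[Conservativity]\label{cor:cons}
If $\Sigma$, $\Gamma$ and $\JJ$ use only LF syntax and $\Gamma\vdash\JJ$ holds in \DN, then it holds in LF.
\end{cor}
\begin{proof}
LF, as presented in~\cite{HP}, is Figure~\ref{fig:rules} without the nominal constructs and without \rn{ext} for families. Delete the nominal cases from the proofs above. The only step that then introduces a rule outside LF is Lemma~\ref{lem:lift}(1) for families of $\Pi$-kind, and no other case of that lemma appeals to this one. Such families are spines, so their equality follows instead from Lemmas~\ref{lem:basic}(4) and~\ref{lem:lift}(2). Hence, on LF input, the procedure of Theorem~\ref{thm:dec} decides derivability in LF as well as in \DN.
\end{proof}

\subsection{Canonical forms}

A well-formed expression is \emph{long} if every occurrence of a variable or object constant heads a spine whose type has a base skeleton. It is \emph{canonical} if it is long and contains no redex. Both conditions apply inside labels, as in the grammar of canonical forms in~\cite{Cheney}. Erasure discards labels, so existence needs a separate argument.

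\begin{lem}[Expansion]\label{lem:long}
If $\Gamma\vdash E:X$, then $\Gamma\vdash E=E':X$ for some long $E'$.
\end{lem}
\begin{proof}
Put $\eta_A(M)=M$ if $A^-$ is a base skeleton, and
\[
\eta_{\Pi x{:}B.C}(M)=\lambda x{:}B.\,\eta_C(M\,\eta_B(x)),\qquad
\eta_{\new\Aa{:}\alpha.C}(M)=\ab{\Aa{:}\alpha}\,\eta_C(M@\Aa).
\]
By induction on $A$, using the $\beta$- and extensionality rules, $\Gamma\vdash M:A$ implies $\Gamma\vdash M=\eta_A(M):A$. By the same induction, $\eta_A(M)$ is long if $A$ is long and $M$ is a spine with long arguments.

Now use induction on the total size of $E$ and of the classifiers in $\Sigma$ and $\Gamma$. Suppose $E$ is a variable or object constant, declared with type $A$. The induction hypothesis applies to $A$ over the preceding declarations and gives a long $A'$. Take $E'=\eta_{A'}(E)$. Other heads are already long. For compound $E$, invert its typing, apply the induction hypothesis to its immediate subexpressions, and use the corresponding \rn{eq} rule. The measure decreases under a binder too, since the label merely moves into the context.
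\end{proof}

\begin{lem}[Reduction]\label{lem:red}
Every long expression reduces by $\to_\beta$ to a canonical one.
\end{lem}
\begin{proof}
Reduction preserves well-formedness by Lemma~\ref{lem:sr}. It preserves longness, because each surviving occurrence of a variable or constant keeps the length of its spine.

The \emph{degree} of a redex is the size of the simple type of its erased abstraction. It is unaffected by substitution and reduction. Contract a redex of maximal degree $d$ that contains no other redex of degree $d$. Any redex that is copied has degree less than $d$. A new redex arises only when the argument or the contractum is an abstraction that comes to be applied or concreted. Its degree is then the size of the domain or codomain of the contracted abstraction's simple type, and so is less than $d$. Thus the pair consisting of the maximal degree and the number of redexes of that degree decreases lexicographically.
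\end{proof}

\begin{thm}[Canonical forms]\label{thm:can}
If $\Gamma\vdash E:X$, there is exactly one canonical expression $\can(E)$ with $\Gamma\vdash E=\can(E):X$. Consequently, definitionally equal expressions have the same canonical form.
\end{thm}
\begin{proof}
Existence follows from Lemmas~\ref{lem:long}, \ref{lem:red} and~\ref{lem:sr}. For uniqueness, let $\Gamma\vdash P=Q:X$ with $P,Q$ canonical, and use induction on $P$. The skeleton of its type determines whether a canonical object is a $\lambda$-abstraction, a name-abstraction or a spine. Together with Lemma~\ref{lem:inj} for families and kinds, this shows that $P$ and $Q$ have the same form.
\begin{itemize}
\item For $\Pi$ and $\new$, apply injectivity and the induction hypothesis.
\item For $\lambda x{:}A.P'$ and $\lambda x{:}B.Q'$, inversion and injectivity show that $A$ and $B$ are equal, hence identical. Applying both sides to $x$ and reducing shows that $P'$ and $Q'$ are equal, hence identical. For name-abstractions, concrete both sides at a fresh name instead.
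\item For spines, we have $|P|\approx|Q|$. By Lemmas~\ref{lem:basic}(4) and~\ref{lem:lift}(2), the heads and concretions agree and corresponding arguments are equal. These arguments are identical by induction.\qedhere
\end{itemize}
\end{proof}

Cheney also gives rules for computing the canonical form of an object, assuming that $\Sigma$, $\Gamma$ and its type are canonical~\cite[Section~4.3]{Cheney}. Figure~\ref{fig:can} shows them with two corrections. Name types count as atomic, and the application rule has $\can(B[N'/x])$ in place of $B[N'/x]$.

\begin{figure}[tb]
\small
\begin{gather*}
\ir{h:A\text{ declared}}{\Gamma\vdash h\downarrow h:A}\qquad
\ir{\Gamma\vdash M\downarrow M':\Pi x{:}A.B\quad\Gamma\vdash N\Uparrow N':A}{\Gamma\vdash M\,N\downarrow M'\,N':\can(B[N'/x])}\qquad
\ir{\Gamma\backslash\Aa\vdash M\downarrow M':\new\Aa{:}\alpha.B}{\Gamma\vdash M@\Aa\downarrow M'@\Aa:B}\\[5pt]
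\ir{\Gamma,x{:}A\vdash M\,x\Uparrow P:B}{\Gamma\vdash M\Uparrow\lambda x{:}A.P:\Pi x{:}A.B}\qquad
\ir{\Gamma\#\Aa{:}\alpha\vdash M@\Aa\Uparrow P:B}{\Gamma\vdash M\Uparrow\ab{\Aa{:}\alpha}P:\new\Aa{:}\alpha.B}\\[5pt]
\ir{\Gamma\vdash M\downarrow P:A\quad A\text{ atomic}}{\Gamma\vdash M\Uparrow P:A}\qquad
\ir{M\whr M'\quad\Gamma\vdash M'\Uparrow P:A\quad A\text{ atomic}}{\Gamma\vdash M\Uparrow P:A}
\end{gather*}
\caption{Corrected canonicalization rules. A type is atomic if it is a spine. The concretion rule requires $\Aa{:}\alpha\in\Gamma$.}
\label{fig:can}
\end{figure}

To see why the second correction is needed, take the canonical signature
\[
o:\type,\quad z:o,\quad p:o\to\type,\quad c_1:\Pi f{:}(o\to o).\,p\,(f\,z),\quad c_2:\Pi f{:}(o\to o).\,(p\,(f\,z)\to o)\to o,
\]
and let $I=\lambda y{:}o.y$. The object $c_1\,I$ has type $p\,z$. The printed rules assign it only the type $p\,(I\,z)$, so they produce no result at $p\,z$. Allowing conversion at atomic types would not suffice: on $c_2\,I\,(\lambda y{:}p\,z.\,z)$, the printed rules return a term with the non-canonical label $p\,(I\,z)$.

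\begin{cor}[Canonicalization]\label{cor:can}
Let $\Gamma\vdash M:A$, where $A$ and all classifiers in $\Sigma$ and $\Gamma$ are canonical. With the rules of Figure~\ref{fig:can}, $\Gamma\vdash M\Uparrow P:A$ holds if and only if $P=\can(M)$.
\end{cor}
\begin{proof}
The rules are deterministic, so it suffices to derive $\Gamma\vdash M\Uparrow P:A$ for some canonical $P$ equal to $M$. Use induction on the height of the derivation of $|M|\approx|M|$. In case (E), $A$ is a $\Pi$ or $\new$ with canonical components. Apply the induction hypothesis to $M\,x$ or $M@\Aa$, and abstract.

In case (H), $A$ is atomic and $M$ reduces by $\whr$ to a spine, whose arguments are covered by the induction hypothesis. Consider each prefix $R$ of this spine, in the restriction of $\Gamma$ in which inversion types it. That context is still canonical. By induction on the length of $R$, we obtain $R\downarrow R':B$ and $R=R':B$, where $B$ and the arguments of $R'$ are canonical. Heads are immediate. For a concretion, Lemma~\ref{lem:inj} shows that $B$ is a $\new$-type, and its body is canonical. For an argument $N$, the same lemma shows that $B$ is a $\Pi$-type whose domain is a type of $N$, so the outer hypothesis supplies $N'$. For the whole spine, $B$ and $A$ are equal and canonical, hence identical, and the rules for atomic types apply.
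\end{proof}

\section{Comparison with the original proof}\label{sec:comparison}

The completeness proof in~\cite[Section~4.2]{Cheney} defines a Kripke logical relation on terms and another on simultaneous substitutions. It proves six lemmas about them and two theorems connecting them to the two notions of equality. It displays the nominal cases for objects, and relies on~\cite{HP,UCB} for the remaining cases and for properties of the algorithm itself.

Here that work is done by Section~\ref{sec:simple}, which concerns two rules and mentions no contexts, names or dependent types. Families and kinds need no separate treatment, since they erase to terms. Simultaneous substitutions and their restrictions are not used at all. Nor do we need to prove weakening, symmetry or transitivity for the rules of Figure~\ref{fig:alg}. The price is the routine Lemma~\ref{lem:erase}. Lemma~\ref{lem:lift} has the shape of the original soundness proof, but it now yields completeness too.

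The lemmas of Section~\ref{sec:theory} are needed by both proofs. Lemmas~\ref{lem:long} and~\ref{lem:red} deal with redexes and expansions inside labels, which the original argument does not handle. They play no part in soundness, completeness, decidability or conservativity.

\section{Conclusions}\label{sec:concl}

Between well-formed expressions with a common classifier, equality in \DN{} is simply typed $\beta\eta$-conversion of erasures. The correctness of Cheney's algorithm and the decidability of typechecking follow from this by elementary inductions. The argument depends on types having a skeleton that substitution cannot change, so it does not extend as it stands to polymorphism or universes. Like the original theorem, it concerns the core calculus, without the name-comparison and recursion operators proposed as extensions in~\cite{Cheney}.

\begin{thebibliography}{99}\small

\bibitem{AbelTalk} A.~Abel. Higher-order subtyping, revisited: syntactic completeness proofs for algorithmic judgements. Talk at the TYPES workshop, April 2006.

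\bibitem{Abel} A.~Abel. Polarized subtyping for sized types. \emph{Mathematical Structures in Computer Science} 18(5), 2008. Conference version in \emph{CSR 2006}, LNCS 3967.

\bibitem{SNTT} J.~Cheney. A simple nominal type theory. In \emph{LFMTP 2008}, ENTCS 228, 2009.

\bibitem{Cheney} J.~Cheney. A dependent nominal type theory. \emph{Logical Methods in Computer Science} 8(1:08), 2012. arXiv:1201.5240.

\bibitem{DHW} G.~Dowek, G.~Huet and B.~Werner. On the definition of the eta-long normal form in type systems of the cube. In \emph{Informal Proceedings of the Workshop on Types for Proofs and Programs}, 1993.

\bibitem{FLL} T.~Felicissimo, M.~Lennon-Bertrand and Y.~Leray. From reduction-free to algorithmic normalisation in dependent type theory. arXiv:2612.35042, 2026.

\bibitem{FPST} M.~Fern\'andez, M.~Pagano, N.~Szasz and \'A.~Tasistro. Dependently sorted nominal signatures. arXiv:2510.12305, 2025.

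\bibitem{GP} M.~J. Gabbay and A.~M. Pitts. A new approach to abstract syntax with variable binding. \emph{Formal Aspects of Computing} 13, 2002.

\bibitem{Gandy} R.~O. Gandy. An early proof of normalization by A.~M. Turing. In \emph{To H.~B. Curry: Essays on Combinatory Logic, Lambda Calculus and Formalism}. Academic Press, 1980.

\bibitem{Geuvers} H.~Geuvers. The Church--Rosser property for $\beta\eta$-reduction in typed $\lambda$-calculi. In \emph{LICS}, 1992.

\bibitem{GoguenAlg} H.~Goguen. Justifying algorithms for $\beta\eta$-conversion. In \emph{FoSSaCS}, LNCS 3441, 2005.

\bibitem{GoguenEta} H.~Goguen. A syntactic approach to eta equality in type theory. In \emph{POPL}, 2005.

\bibitem{HHP} R.~Harper, F.~Honsell and G.~Plotkin. A framework for defining logics. \emph{Journal of the ACM} 40(1), 1993.

\bibitem{HP} R.~Harper and F.~Pfenning. On equivalence and canonical forms in the LF type theory. \emph{ACM Transactions on Computational Logic} 6(1), 2005. arXiv:cs/0110028.

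\bibitem{JM} F.~Joachimski and R.~Matthes. Short proofs of normalization for the simply-typed $\lambda$-calculus, permutative conversions and G\"odel's T. \emph{Archive for Mathematical Logic} 42(1), 2003.

\bibitem{LW} Y.~Liu and S.~Weirich. Algorithmic conversion with surjective pairing: a syntactic and untyped approach. In \emph{POPL}, 2026.

\bibitem{PMD} A.~M. Pitts, J.~Matthiesen and J.~Derikx. A dependent type theory with abstractable names. In \emph{LSFA 2014}, ENTCS 312, 2015.

\bibitem{UCB} C.~Urban, J.~Cheney and S.~Berghofer. Mechanizing the metatheory of LF. \emph{ACM Transactions on Computational Logic} 12(2), 2011. arXiv:0804.1667.

\bibitem{VND} A.~Van Muylder, A.~Nuyts and D.~Devriese. Nominal type theory by nullary internal parametricity. arXiv:2512.09464, 2025.

\bibitem{WCPW} K.~Watkins, I.~Cervesato, F.~Pfenning and D.~Walker. A concurrent logical framework I: judgments and properties. Technical Report CMU-CS-02-101, Carnegie Mellon University, 2002.

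\end{thebibliography}

\end{document}
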